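# When Additive Control Variates Dominate Self-Normalisation: An Exact Finite-Sample Characterisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Normalised Inverse Propensity Scoring (SNIPS) is asymptotically outperformed by an optimal additive baseline. That result leaves open whether SNIPS can be replaced without risk: is any estimator computed from the logs at least as accurate for *every* distribution, at the sample size at hand?

We answer this question for binary rewards, such as clicks, at every sample size $n\ge4$. SNIPS can be dominated in Mean Squared Error if and only if the possible importance weights are bounded away from both zero and infinity. In that case we construct an estimator that is never worse than SNIPS and also attains the asymptotic variance of the optimal baseline. For a known design, domination is possible exactly when the weights take at least two distinct positive values, and the variance of the oracle doubly robust estimator is then attainable too. For graded rewards in $[0,1]$ and any interval of weights, no estimator dominates SNIPS at any sample size. For rankings, self-normalisation can be dominated at every position and yet be impossible to dominate in total.

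## 1 Introduction & Motivation

Off-Policy Evaluation (OPE) estimates the value of a new policy from logs collected under an old one. Its usual default is SNIPS [16], which divides the importance-weighted reward by the sum of the weights. Gupta et al. [5] advocate an additive baseline instead. Jeunen and Gupta [7] prove that the optimal baseline, $\beta^\star$-IPS, is asymptotically at least as good as SNIPS in Mean Squared Error (MSE), and recommend replacing self-normalisation. Related estimators and asymptotic comparisons are due to Hesterberg [6], Kallus and Uehara [9], Vlassis et al. [17], and Khan and Ugander [11].

These results do not show that the replacement is free. Estimating $\beta^\star$ affects the MSE at order $n^{-2}$, whilst the asymptotic gain vanishes whenever $\beta^\star$ equals the policy value. Moreover, at any fixed $n$ there are problems in which clicks or large weights are too rare for an expansion to be informative. The exact question is whether SNIPS is *admissible*.

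The closest answers concern other models. Joshi [8] proves admissibility of the sample mean and the ratio estimator in finite populations. Meeden, Ghosh and Vardeman [14] treat nonparametric models without a constraint such as $\mathbb E[w]=1$. Karwa and Airoldi [10] give conditions under which the Hájek estimator is admissible among linear estimators of network effects.

We study the question in the OPE model, against all estimators. Our contributions are:

1. **Exact dominance for clicks.** We construct estimators that dominate SNIPS for every $n\ge4$, with no remainder term and no lower bound on the click rate. As $n$ grows, they recover all but an $O(1/n)$ fraction of the optimal variance reduction (Theorem 1).
2. **A matching converse.** SNIPS is admissible for every $n$ if weights can approach zero or infinity, or if rewards are sufficiently graded (Theorem 2). For clicks, this yields a necessary and sufficient condition (Corollary 4).
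3. **Rankings.** The self-normalised ranking estimator SNIPM is admissible under the assumptions of [7]. It can remain admissible even when each of its positions is inadmissible (Theorem 5).

## 2 Off-Policy Evaluation, Background & Notation

We observe i.i.d. records $z_i=(x_i,a_i,r_i)$, $i=1,\dots,n$, logged under a policy $\pi_0$. Rewards lie in $[0,1]$, and we call them *clicks* if they lie in $\{0,1\}$. A target policy $\pi$, whose support is covered by $\pi_0$, gives weights $w=\pi(a\mid x)/\pi_0(a\mid x)$ with $\mathbb E[w]=1$. Its value is $V=\mathbb E[wr]$. The SNIPS estimator is

$$
\hat V_{\rm SNIPS}=\frac{\sum_i w_ir_i}{\sum_i w_i},
$$

set to a fixed $\omega\in[0,1]$ if all weights vanish.

One estimator *dominates* another on a model if its MSE is no larger for every distribution in the model, and smaller for at least one. An estimator is *admissible* if nothing dominates it.

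Let $\ell=w(r-V)$, so that $\mathbb E[\ell]=0$. Write $\bar W$ and $L_n$ for the sample means of $w$ and $\ell$. Since $\bar W(\hat V_{\rm SNIPS}-V)=L_n$, every bounded statistic $h$ satisfies

$$
\mathcal G(h)\triangleq\mathrm{MSE}(\hat V_{\rm SNIPS})-\mathrm{MSE}(\hat V_{\rm SNIPS}-\bar Wh)
=2\,\mathbb E[hL_n]-\mathbb E[\bar W^2h^2]. \tag{1}
$$

An *additive control variate* is a known vector-valued function $c=c(z)$ with $\mathbb E[c]=0$. We always take its first coordinate to be $w-1$. Define

$$
\Theta=\mathbb E[c\,\ell],\qquad \Sigma=\mathbb E[cc^\top],\qquad \Delta=\frac1n\Theta^\top\Sigma^{+}\Theta,
$$

where $\Sigma^+$ is the pseudoinverse. Let $\hat V^\star$ be the oracle estimator that minimises the variance of $\frac1n\sum_i(w_ir_i-b^\top c_i)$ over fixed vectors $b$. Its variance is $\mathbb E[\ell^2]/n-\Delta$. For $c=w-1$, it is $\beta^\star$-IPS, and $\Delta$ is the variance gap of [7].

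For bounded weights, $\mathrm{MSE}(\hat V_{\rm SNIPS})=\mathbb E[\ell^2]/n+O(n^{-2})$ [7, §3.1]. Hence

$$
\mathrm{MSE}(\hat V_{\rm SNIPS})=\operatorname{Var}(\hat V^\star)+\Delta+O(n^{-2}). \tag{2}
$$

## 3 Theoretical Contributions

### 3.1 Corrected control variates dominate SNIPS for clicks

Fix $W\ge1$ and $\kappa>0$. Let $\mathcal C(W,\kappa)$ contain all distributions such that:

1. Rewards are clicks: $r\in\{0,1\}$.
2. Weights and control variates satisfy $0\le w\le W$, $\|c\|\le W$ and $\mathbb E[c]=0$.
3. Weights vary under the target policy: $s^2\triangleq\mathbb E[w^3]-\mathbb E[w^2]^2\ge\kappa\,\mathbb E\|c\|^2$.

Here $s^2$ is the variance of $w$ under $\pi$. It equals $\frac12\mathbb E[ww'(w-w')^2]$ for an independent copy $w'$. Thus, for $c=w-1$ and $w\ge m>0$, the third condition always holds with $\kappa=m^2$.

Our estimators add a small, deliberate bias whose covariance with the error of SNIPS pays for learning the baseline. Adding an $O(1/n)$ bias is a classical device in second-order admissibility [4, 12]. Here it must work exactly, and uniformly up to the boundary of the model.

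For two records, define

$$
g(z,z')=\tfrac12ww'(r-r')(c-c'),\qquad q(z,z')=\tfrac12ww'(r-r')^2\|c-c'\|^2 .
$$

Let $g^{(1)}$ be the first coordinate of $g$. For four records and a constant $K\ge1$, define

$$
\begin{aligned}
\phi_0&=g(z_1,z_2)^\top c_3, &\qquad \phi_1&=g^{(1)}(z_1,z_2)\,q(z_3,z_4),\\
\phi_2&=q(z_1,z_2)\,\|c_3\|^2\,w_4(1-2r_4), &\qquad \psi&=K^4\phi_1+K\phi_2 .
\end{aligned}
$$

The kernel $\phi_0$ is a control variate correction. The kernel $\phi_1$ supplies a gain when $\beta^\star\approx V$, and $\phi_2$ supplies one when clicks or non-clicks are rare.

Write $U[\phi]$ for the average of $\phi$ over $\lfloor n/4\rfloor$ disjoint quadruples of records. Our first estimator is

$$
\hat V_0=\hat V_{\rm SNIPS}-\frac{\bar W}{K^{19}n}\,U[K^9\phi_0+\psi]. \tag{3}
$$

The second uses cross-fitting [2, 17]. Fix $\eta\in(0,1]$. For a symmetric matrix $A$, let $\Psi(A)$ be obtained by replacing each eigenvalue $\lambda$ by $1/\max(\lambda,\eta)$. Split the indices into halves $I_1,I_2$. Using only records outside $I_f$, let $\hat\Theta_f$ average $g$ over a maximal set of disjoint pairs, and let $\hat\Sigma_f$ average $cc^\top$. Put $\hat b_f=\Psi(\hat\Sigma_f)\hat\Theta_f$ and

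$$
\hat V_\eta=\hat V_{\rm SNIPS}-\frac{\bar W}{n}\Bigl(\sum_{f=1}^2\sum_{i\in I_f}\hat b_f^\top c_i+U[\psi]\Bigr). \tag{4}
$$

**Theorem 1 (Exact dominance with oracle variance).**

*(i) There is $K=K(W,\kappa)$ such that, for every $n\ge4$ and every distribution in $\mathcal C(W,\kappa)$,*

$$
\mathrm{MSE}(\hat V_0)\le\mathrm{MSE}(\hat V_{\rm SNIPS}).
$$

*The inequality is strict whenever $0<V<1$ and $\operatorname{Var}(w)>0$.*

*(ii) There are $K$ and $N$, depending only on $(W,\kappa,\eta)$, such that both conclusions hold for $\hat V_\eta$ whenever $n\ge N$. If every non-zero eigenvalue of $\Sigma$ is at least $\eta$, then also*

$$
\mathrm{MSE}(\hat V_\eta)\le\mathrm{MSE}(\hat V_{\rm SNIPS})-\Bigl(1-\frac Nn\Bigr)\Delta=\operatorname{Var}(\hat V^\star)+O(n^{-2}).
$$

*(iii) A single sequence of estimators satisfies the conclusions of (i) for every $n\ge4$, and has MSE at most $\operatorname{Var}(\hat V^\star)+o(1/n)$ at every distribution in $\mathcal C(W,\kappa)$.*

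*Proof.* Both estimators have the form in (1). If $V\in\{0,1\}$, then $g=0$ and $q=0$ almost surely, so $h=0$. Replacing $r$ by $1-r$ changes the signs of both $h$ and $L_n$, which leaves the right side of (1) unchanged. We may therefore assume $0<V\le\frac12$.

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $(W,\kappa)$ in Steps 1–4, and also on $\eta$ in Step 5. It never depends on $K$, $n$ or the distribution.

**Step 1: Notation and elementary bounds.** For a kernel $\phi$, put $\dot\phi=\mathbb E[\phi\cdot(\ell_1+\dots+\ell_4)]$. Since the $\ell_i$ are independent and centred,

$$
\mathbb E\bigl[U[\phi]L_n\bigr]=\frac{\dot\phi}{n},\qquad
\mathbb E\bigl[U[\phi]^2\bigr]\le\min\Bigl\{\mathbb E[\phi^2],\ \mathbb E[\phi]^2+\frac7n\mathbb E[\phi^2]\Bigr\}. \tag{5}
$$

Let $v=V(1-V)$, so that $v\le V\le2v$. Let $Q_1$ and $Q_0$ be the distributions with densities $wr/V$ and $w(1-r)/(1-V)$ relative to the logging distribution. They describe clicked and unclicked records under $\pi$. Let $m_j$ and $s_j^2$ be the mean and variance of $w$ under $Q_j$, and put $d=m_1-m_0$. The law of total variance gives

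$$
s^2=Vs_1^2+(1-V)s_0^2+vd^2. \tag{6}
$$

Both $g$ and $q$ vanish unless exactly one member of the pair is clicked. Mark that member by $+$ and the other by $-$. For any bounded symmetric function $F$ of the pair,

$$
\mathbb E[gF]=v\,\mathbb E_{Q_1\otimes Q_0}[(c_+-c_-)F],\qquad
\mathbb E[qF]=v\,\mathbb E_{Q_1\otimes Q_0}[\|c_+-c_-\|^2F]. \tag{7}
$$

In particular $\mathbb E[g]=\Theta$, and the first coordinate of $\Theta$ is $\theta=vd$. Define

$$
\begin{gathered}
S=\mathbb E\|c\|^2,\qquad T=\mathbb E[q],\qquad \tau=v\bigl((1-V)s_1^2+Vs_0^2\bigr),\\
X=\tau T+\theta^2,\qquad Y=S\,\mathbb E[q\,w_+],\qquad \Gamma=K^4X+KY .
\end{gathered}
$$

By (6) and (7), $T\ge v(s_1^2+s_0^2+d^2)\ge vs^2$. Using also $\|c_+-c_-\|^2\le2\|c_+\|^2+2\|c_-\|^2$, we obtain

$$
\kappa vS\le T\le\min\{4W^2v,\ 2WS\}. \tag{8}
$$

If $\operatorname{Var}(w)>0$, then $S>0$ and hence $T>0$. As $q>0$ forces $w_+>0$, we then have $Y>0$.

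**Step 2: Two uniform inequalities.** We claim that

$$
T^2\le C(X+Y),\qquad VST\le C\bigl(X+\sqrt{XY}\bigr). \tag{9}
$$

Split $T=T_<+T_\ge$ according to whether $w_+<\frac12$. By definition, $ST_\ge\le2Y$.

The mean of $w$ under $\pi$ is $\mathbb E[w^2]\ge1$, and it differs from $m_1$ by $(1-V)d$. Markov's inequality therefore gives $Q_1(w<\frac12)\le4(s_1^2+d^2)$. Hence

$$
T_<\le16W^2v(s_1^2+d^2)\le16W^2(2\tau+vd^2).
$$

Multiplying by $T$, and using $T\le4W^2v$ on the second term, gives $TT_<\le CX$.

Next, (6) implies $v^2s^2\le\tau+\theta^2$. Since $S\le s^2/\kappa$ and $T\le W^2$, it follows that $V^2ST\le CX$. Together with (8), these bounds give

$$
T^2\le TT_<+2WST_\ge\le C(X+Y)
$$

and

$$
VST\le\frac2\kappa TT_<+\sqrt{V^2ST}\sqrt{ST_\ge}\le C\bigl(X+\sqrt{XY}\bigr).
$$

This proves (9).

**Step 3: Gain and cost of the bias correction.** Since $c_3$ is centred, $\dot\phi_0=\|\Theta\|^2$.

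On the support of $g$ and $q$, we have $\ell+\ell'=(1-V)w_+-Vw_-$, which lies in $[-W,W]$. Equation (7) gives the central identity

$$
\mathbb E[g^{(1)}(\ell+\ell')]=\tau+\theta\bigl((1-V)m_1-Vm_0\bigr). \tag{10}
$$

It shows why binary rewards are special. When the baseline offers no first-order gain ($\theta=0$), what remains is a non-negative combination of variances.

The two factors of $\phi_1$ are independent, so

$$
\dot\phi_1=T\,\mathbb E[g^{(1)}(\ell+\ell')]+\theta\,\mathbb E[q(\ell+\ell')]\ge\tau T-2W|\theta|T .
$$

The three factors of $\phi_2$ are also independent, with means $T$, $S$ and $1-2V\ge0$. They satisfy

$$
\begin{gathered}
\mathbb E[q(\ell+\ell')]\ge\mathbb E[qw_+]-2WVT,\qquad \mathbb E[\|c\|^2\ell]\ge-WVS,\\
\mathbb E[w(1-2r)\ell]=-\mathbb E[w^2|r-V|]\ge-2WV .
\end{gathered}
$$

Using $Y\le WST$, we find

$$
\dot\phi_2\ge(1-2V)(Y-3WVST)-2WVST\ge Y-7WVST .
$$

Now apply $2K^4|\theta|T\le K^8\theta^2+T^2$ and (9). By the definition of $\Gamma$, we have $X\le\Gamma/K^4$, $Y\le\Gamma/K$ and $\sqrt{XY}\le\Gamma/K^{5/2}$. Consequently,

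$$
\dot\psi\ge\Bigl(1-\frac CK\Bigr)\Gamma-CK^8\theta^2. \tag{11}
$$

To bound the cost, note that $\mathbb E[\phi_1]^2=\theta^2T^2\le C\theta^2$. Also $\mathbb E[\phi_2]^2\le S^2T^2\le CVST$ by (8). Thus (9) gives

$$
\mathbb E[\psi]^2\le C\Bigl(\frac{\Gamma}{\sqrt K}+K^8\theta^2\Bigr). \tag{12}
$$

Finally, $\|g\|^2\le Cqw_+$ and $q^2\le Cqw_+$ pointwise. In addition, $\mathbb E[q^2]\le CT\le CS$ and $\mathbb E\|c\|^4\le CS$. Independence of the factors yields

$$
S\,\mathbb E\|g\|^2\le CY,\qquad \mathbb E[\phi_0^2]\le CY,\qquad \mathbb E[\psi^2]\le CK^8Y. \tag{13}
$$

**Step 4: Dominance for every $n\ge4$.** Let $\phi=K^9\phi_0+\psi$. Since $\theta^2\le\|\Theta\|^2$, inequality (11) gives $\dot\phi\ge\Gamma/2\ge Y$ for sufficiently large $K$. By (13), $\mathbb E[\phi^2]\le CK^{18}Y$. For $h=U[\phi]/(K^{19}n)$, equations (1) and (5) give

$$
\mathcal G(h)\ge\frac{Y}{K^{19}n^2}\Bigl(2-\frac CK\Bigr).
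$$

Taking $K\ge C$ proves (i).

**Step 5: Paying for the estimated coefficients.** Assume $n\ge\max(8,K^8)$ and put $b=\Psi(\Sigma)\Theta$, so that $\|b\|\le\|\Theta\|/\eta$. The statistic $h$ in (4) is $J+R+M$, where

$$
J=\frac1n\sum_ib^\top c_i,\qquad R=\frac1n\sum_f\sum_{i\in I_f}(\hat b_f-b)^\top c_i,\qquad M=\frac{U[\psi]}n .
$$

With $B=R+M$, identity (1) becomes

$$
\begin{aligned}
\mathcal G(h)={}&\Delta_\eta+2\mathbb E[ML_n]+2\mathbb E[R(L_n-J)]-2\mathbb E[MJ]\\
&-\mathbb E[(\bar W^2-1)(J^2+2JB)]-\mathbb E[\bar W^2B^2],
\end{aligned} \tag{14}
$$

where $\Delta_\eta=(2b^\top\Theta-b^\top\Sigma b)/n$. The eigenvalues of $\Sigma$ are at most $W^2$. Diagonalising $\Sigma$ shows that

$$
\Delta_\eta\ge\frac{\|\Theta\|^2}{W^2n},\qquad \rho\triangleq\|\Theta-\Sigma b\|\le\|\Theta\|. \tag{15}
$$

The vector $\Theta$ lies in the range of $\Sigma$. Hence, if all non-zero eigenvalues are at least $\eta$, then $\rho=0$ and $\Delta_\eta=\Delta$.

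*Terms involving $R$.* For symmetric matrices with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$,

$$
\|\Psi(A)-\Psi(A')\|_F^2=\sum_{i,j}\bigl(\Psi(\lambda_i)-\Psi(\lambda_j')\bigr)^2(u_i^\top u_j')^2\le\eta^{-4}\|A-A'\|_F^2 .
$$

So $E_f\triangleq\Psi(\hat\Sigma_f)-\Psi(\Sigma)$ satisfies $\mathbb E\|E_f\|_F^2\le CS/n$. We also have $\mathbb E\|\hat\Theta_f-\Theta\|^2\le C\,\mathbb E\|g\|^2/n$, and

$$
\hat b_f-b=\Psi(\hat\Sigma_f)(\hat\Theta_f-\Theta)+E_f\Theta,\qquad \mathbb E[\hat b_f]-b=\mathbb E[E_f\hat\Theta_f].
$$

By (13) and the Cauchy–Schwarz inequality,

$$
S\,\mathbb E\|\hat b_f-b\|^2\le\frac{C(Y+\|\Theta\|^2)}n,\qquad
\|\mathbb E[\hat b_f]-b\|\le C\Bigl(\frac{\|\Theta\|}{\sqrt n}+\frac{\sqrt Y}n\Bigr).
$$

Since $\hat b_f$ is independent of the records in $I_f$, the first bound gives $\mathbb E[R^2]\le C(Y+\|\Theta\|^2)/n^2$.

In $\mathbb E[R(L_n-J)]$, a term containing $c_i$ has mean zero unless it is paired with $\ell_i-b^\top c_i$. Therefore

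$$
\bigl|\mathbb E[R(L_n-J)]\bigr|
=\Bigl|\sum_f\frac{|I_f|}{n^2}(\mathbb E[\hat b_f]-b)^\top(\Theta-\Sigma b)\Bigr|
\le\frac{C\rho\|\Theta\|}{n^{3/2}}+\frac{C(Y+\|\Theta\|^2)}{n^2}.
$$

*Terms involving $M$.* By (5), $\mathbb E[ML_n]=\dot\psi/n^2$. Using (5), (12), (13) and $n\ge K^8$,

$$
\mathbb E[M^2]\le\frac C{n^2}\Bigl(\frac\Gamma{\sqrt K}+K^8\|\Theta\|^2+Y\Bigr).
$$

Similarly,

$$
|\mathbb E[MJ]|=\frac1{n^2}\Bigl|\mathbb E\Bigl[\psi\sum_{i\le4}b^\top c_i\Bigr]\Bigr|\le\frac{CK^4\sqrt Y\,\|\Theta\|}{n^2}\le\frac{C(Y+K^8\|\Theta\|^2)}{n^2}.
$$

*Terms involving $\bar W$.* Put $\bar u=\bar W-1$. Expanding third and fourth moments of centred averages shows that $|\mathbb E[\bar uJ^2]|$ and $\mathbb E[\bar u^2J^2]$ are at most $C\|\Theta\|^2/n^2$. We have $\bar W^2-1=2\bar u+\bar u^2$, whose absolute value is at most $C|\bar u|$. The last line of (14) is therefore at least

$$
-C\Bigl(\frac{\|\Theta\|^2}{n^2}+\mathbb E[R^2]+\mathbb E[M^2]\Bigr).
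$$

Insert these bounds into (14), and use (11), (15) and $Y\le\Gamma/K$. We obtain

$$
\mathcal G(h)\ge\Delta_\eta\Bigl(1-\frac{C\,\mathbf 1\{\rho\neq0\}}{\sqrt n}-\frac{CK^8}n\Bigr)+\Bigl(2-\frac C{\sqrt K}\Bigr)\frac\Gamma{n^2}.
$$

Take this final $C\ge2$, and set $K=C^2$ and $N=2CK^8$. For $n\ge N$, the first term is non-negative and the second is at least $\Gamma/n^2\ge Y/n^2$. Under the eigenvalue condition, the first term is at least $(1-N/n)\Delta$. Together with (2), this proves (ii).

**Step 6: A single sequence.** Let $N_j$ be the threshold for $\eta=1/j$. At sample size $n$, use $\hat V_{1/j}$ for the largest $j$ with $jN_j\le n$. If there is no such $j$, use $\hat V_0$. Then $j\to\infty$ and $N_j/n\to0$. Every fixed distribution eventually satisfies the eigenvalue condition, which proves (iii). ∎

### 3.2 Nothing dominates SNIPS for extreme weights or graded rewards

Let rewards lie in a set $\mathcal R$ with $\{0,1\}\subseteq\mathcal R\subseteq[0,1]$. We consider two models.

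- **Unknown design.** We observe pairs $(w,r)$. The model contains all distributions on $\mathcal W\times\mathcal R$ with $\mathbb E[w]=1$, where $\mathcal W\subseteq[0,\infty)$ has points on both sides of $1$.
- **Known design.** We observe $(x,a,r)$, with finitely many context–action pairs. The context distribution and both policies are known. The model contains all conditional reward distributions on $\mathcal R$.

Say that $\gamma>0$ *fits* a weight $w$ if $w=0$, or if $\gamma w$ is an integer and $\mathcal R$ contains $\{0,\frac1{\gamma w},\frac2{\gamma w},\dots,1\}$.

**Theorem 2 (Admissibility of SNIPS).** *SNIPS is admissible for every $n\ge1$ in each of the following cases.*

*(a) The design is known, and some $\gamma$ fits all its weights.*

*(b) The design is unknown, and some $\gamma$ fits two weights $w_{\rm lo}<1<w_{\rm hi}$ in $\mathcal W$.*

*(c) The design is unknown and $\inf\mathcal W=0$.*

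*(d) The design is unknown and $\sup\mathcal W=\infty$.*

After rescaling rewards, case (c) covers the assumptions of [7] for every $W>1$. Their asymptotic dominance therefore cannot be made exact on that whole model, by any estimator.

The proof combines two classical ideas. Ratio estimators are optimal under a suitable heteroscedastic model [15], and limits of Bayes rules yield admissibility on finite sample spaces [1, 14]. To reach arbitrary datasets whilst respecting $\mathbb E[w]=1$, we add rare records with specially chosen likelihoods.

We state the required lemma for $k$ positions, for use in §3.4. Let $\mathcal Z$ be a finite set of records, each carrying weights $w_j\ge0$ and rewards $r_j\in[0,1]$ for $j\le k$. Let $\hat S$ be the sum of the $k$ position-wise SNIPS estimators. For $\gamma>0$ and $t\in(0,1)^k$, put

$$
f_t(z)=\prod_{j=1}^kt_j^{\gamma w_jr_j}(1-t_j)^{\gamma w_j(1-r_j)} .
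$$

**Lemma 3.** *Fix $\nu:\mathcal Z\to(0,\infty)$ and $\iota:\mathcal Z\to\{0,1\}$, and call $z$ rare if $\iota(z)=1$. Suppose that, for each $t$ and all small $p>0$, there are a distribution $P_{t,p}$ on $\mathcal Z$ and a number $V_{t,p}$ such that*

$$
p^{-\iota(z)}P_{t,p}(z)\to\nu(z)f_t(z),\qquad V_{t,p}\to\sum_jt_j\qquad(p\to0).
$$

*If $\delta:\mathcal Z^n\to\mathbb R$ satisfies $\mathbb E_{P_{t,p}}(\delta-V_{t,p})^2\le\mathbb E_{P_{t,p}}(\hat S-V_{t,p})^2$ for all these $t$ and $p$, then $\delta=\hat S$ on $\mathcal Z^n$.*

*Proof.* Suppose that $e=\delta-\hat S$ is not identically zero. Among datasets with $e\ne0$, let $\mathcal S$ contain those with the smallest number $m$ of rare records. Divide the difference in risks by $p^m$ and let $p\to0$. For every $t$, this gives

$$
\sum_{\mathcal D\in\mathcal S}\Bigl(\prod_{i=1}^n\nu(z_i)f_t(z_i)\Bigr)\Bigl[e(\mathcal D)^2+2e(\mathcal D)\Bigl(\hat S(\mathcal D)-\sum_jt_j\Bigr)\Bigr]\le0. \tag{16}
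$$

Integrate (16) against independent $\mathrm{Beta}(\alpha\omega+\alpha^2,\ \alpha(1-\omega)+\alpha^2)$ priors on the $t_j$. Each summand becomes a positive number times its square bracket, with $t_j$ replaced by the posterior mean

$$
\frac{\gamma\sum_iw_{ij}r_{ij}+\alpha\omega+\alpha^2}{\gamma\sum_iw_{ij}+\alpha+2\alpha^2}.
$$

As $\alpha\to0$, this mean tends to SNIPS at position $j$, including when all weights vanish. Each of the finitely many brackets therefore tends to $e(\mathcal D)^2>0$. For small $\alpha$ the integral is positive, contradicting (16). ∎

*Proof of Theorem 2.* Suppose that $\delta$ dominates SNIPS. Clipping to $[0,1]$ cannot increase its MSE, so assume $0\le\delta\le1$. Fix any dataset $\mathcal D$. We show that $\delta(\mathcal D)=\hat V_{\rm SNIPS}(\mathcal D)$, which rules out strict improvement.

If $\gamma$ fits $w$, define the *binomial reward* as $\mathrm{Bin}(\gamma w,t)/(\gamma w)$, or as $0$ if $w=0$. It satisfies $\mathbb E[wr]=wt$. The probability of each possible reward is a binomial coefficient times $f_t$.

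Each case below specifies a base distribution. We take $\mathcal Z$ to be its support together with the records of $\mathcal D$, and declare the records outside that support rare.

**Case (a).** The base is the known design with binomial rewards. Give each rare record conditional probability $pf_t(z)$ within its context–action pair, and scale the binomial probabilities there to retain total mass one. The resulting distributions belong to the model, and their values tend to $t$. Lemma 3 applies.

**Case (b).** The base is the mean-one distribution on $\{w_{\rm lo},w_{\rm hi}\}$, with binomial rewards. Give each rare record probability $pf_t(z)$. Choose the masses of the two base components so that the total mass and the mean weight both equal one. As $p\to0$, these masses tend to positive limits that do not depend on $t$, and the value tends to $t$. Lemma 3 applies.

**Case (c).** Choose $w_{\rm hi}>1$ in $\mathcal W$ and put $\gamma=1/w_{\rm hi}$. This fits both $0$ and $w_{\rm hi}$, so case (b) applies if $0\in\mathcal W$.

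Otherwise, take $\varepsilon_i\in\mathcal W$ with $\varepsilon_i\to0$. In the construction of case (b), replace the record $(0,0)$ by $(\varepsilon_i,0)$ and solve again for the two masses. For fixed $t$, small $p$ and large $i$, this gives a distribution in the model. Its probabilities and value converge to those of $P_{t,p}$.

Pass to a subsequence along which $\delta$ converges on each of the finitely many modified datasets. SNIPS converges on them too, with $\omega=0$ in the limit. The risk inequalities pass to the limit, so Lemma 3 identifies the two limiting estimators. The dataset $\mathcal D$ contains no zero weight and was never modified, which gives the claim.

**Case (d).** By case (c), we may assume that $\mathcal W$ contains some $w_{\rm lo}\in(0,1)$. Put $\gamma=1/w_{\rm lo}$. The base has constant weight $w_{\rm lo}$ and $\mathrm{Bernoulli}(t)$ rewards. Give rare records probability $pf_t(z)$ and rescale the base. For small $p$, the resulting distribution $P_{t,p}$ has mean weight $\mu<1$.

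Take $H\in\mathcal W$ large. With probability $(1-\mu)/(H-\mu)$, replace a record by one with weight $H$ and a $\mathrm{Bernoulli}(t)$ reward. This mixture has mean weight one, so it belongs to the model. As $H\to\infty$, the probability of observing a replaced record tends to zero, whilst the value tends to

$$
V_{t,p}=\mathbb E_{P_{t,p}}[wr]+(1-\mu)t .
$$

Both estimators are bounded, so the risk inequality passes to the pair $(P_{t,p},V_{t,p})$. Finally, $V_{t,p}\to w_{\rm lo}t+(1-w_{\rm lo})t=t$ as $p\to0$, and Lemma 3 applies. ∎

### 3.3 A necessary and sufficient condition for clicks

**Corollary 4 (When SNIPS can be dominated).** *Let $n\ge4$ and $\mathcal R=\{0,1\}$.*

1. *For an unknown design, SNIPS is inadmissible if and only if $\inf\mathcal W>0$ and $\sup\mathcal W<\infty$. A dominating sequence can then attain the asymptotic variance of $\beta^\star$-IPS.*
2. *For a known design, SNIPS is inadmissible if and only if the weights take at least two distinct positive values. A dominating sequence can then attain, up to $O(n^{-2})$, the variance of the doubly robust estimator [3] that uses the true reward model.*

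*If instead $\mathcal R=[0,1]$, SNIPS is admissible for every $n\ge1$ whenever $\mathcal W$ is an interval, or the known design has rational weights.*

*Proof.* For part 1, apply Theorem 1 with $c=w-1$, $W=\sup\mathcal W$ and $\kappa=(\inf\mathcal W)^2$. The converse is Theorem 2(c) and (d).

For part 2, if there is only one positive weight, its reciprocal fits all weights and Theorem 2(a) applies. Otherwise $s^2>0$. Let $c$ consist of $w-1$ and the functions

$$
w\,\chi(x,a)-\sum_{a'}\pi(a'\mid x)\chi(x,a'),
$$

as $\chi$ ranges over indicators of context–action pairs. The design determines $s^2$, $\Sigma$ and a bound on $\|c\|$. A single choice of $(W,\kappa,\eta)$ thus works for all reward distributions. The doubly robust estimator is among those over which $\hat V^\star$ minimises, so Theorem 1 gives the claim.

For $\mathcal R=[0,1]$, a common denominator fits any finite set of rational weights. Theorem 2(a) or (b) applies. ∎

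Part 2 allows zero weights. In particular, it covers a deterministic target policy whose chosen actions do not all have the same logging propensity.

### 3.4 Position-wise dominance does not extend to SNIPM

Under the Item-Position Model, a ranking of length $k$ has position-wise weights $w_j$ and rewards $r_j$. Its value is $\sum_j\mathbb E[w_jr_j]$, and SNIPM [13] sums the $k$ position-wise SNIPS estimators. The guarantee in [7] holds at each position separately. Theorem 1 gives an exact version for clicks, but the total behaves differently.

**Theorem 5 (Admissibility of SNIPM).**

*(i) Let $W>1$. For all $n,k\ge1$, SNIPM is admissible on the model of all distributions on $([0,W]\times\mathcal R)^k$ with $\mathbb E[w_j]=1$ for each $j$.*

*(ii) Consider two items and two positions, with arbitrary joint click distributions. Let $\pi_0$ choose the two orders uniformly, and let $\pi$ choose them with probabilities $\frac13$ and $\frac23$. For every $n\ge4$, SNIPS is inadmissible at each position, whereas SNIPM is admissible for the total.*

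*Proof.* For (i), put $\gamma=1/W$. In the base distribution, positions are independent. Position $j$ has weight $W$ and a $\mathrm{Bernoulli}(t_j)$ reward with probability $\alpha_j$, and equals $(0,0)$ otherwise. Given any dataset, assign probability $pf_t(z)$ to each of its records outside the base support, and rescale the base. Choose $\alpha_j$ to make $\mathbb E[w_j]=1$. Then $\alpha_j\to1/W$ and the value tends to $\sum_jt_j$. By Lemma 3, an estimator that is nowhere worse than SNIPM agrees with it on this arbitrary dataset.

For (ii), both positions share the weight $w\in\{\frac23,\frac43\}$. Theorem 1 dominates SNIPS at each position. With $r=(r_1+r_2)/2$, the total value is $2\,\mathbb E[wr]$ and SNIPM is twice SNIPS for $r$.

Apply Lemma 3 to this single reward, with $\gamma=\frac32$. When $w=\frac43$, let the clicks be independent $\mathrm{Bernoulli}(t)$ variables. When $w=\frac23$, let them both equal one $\mathrm{Bernoulli}(t)$ variable, and add the two discordant outcomes as rare records. Every base probability is a constant times $f_t(z)$, and $\mathbb E[wr]\to t$. The lemma proves admissibility. ∎

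### 3.5 A practical note on constants and tuning

For a fixed control variate, estimators (3) and (4) take time linear in $n$. Clipping them to $[0,1]$, or averaging them over permutations of the data, cannot increase their MSE. Like SNIPS, they are generally biased.

The constants $K$ and $N$ are polynomial in $W$, $1/\kappa$ and $1/\eta$, but the values supplied by our proof are very large. The guaranteed improvement at small $n$ is correspondingly tiny. We have not optimised these constants or evaluated the estimators empirically.

Some dependence on the weight bounds is unavoidable. The proof of Theorem 2 uses only finitely supported distributions. Thus, at fixed $n$, no single estimator dominates SNIPS for all weight ranges $[m,W]$ at once.

### 3.6 Discussion & Practical Takeaway

Admissibility does not make SNIPS a good default. The variance gap $\Delta$ can be large, and a small loss on some problems may be worth a large gain on others. Theorem 2 identifies settings in which such a trade is unavoidable. With graded rewards, it remains unavoidable even when the estimator knows both policies and the context distribution.

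For clicks with suitably bounded weights, no trade is needed. The ordinary asymptotic comparison cannot detect this distinction, because its formula for $\Delta$ is the same for both types of reward. The difference appears where $\Delta=0$: identity (10) still supplies a gain for clicks, whereas graded rewards admit binomial families on which SNIPS is a limit of Bayes rules.

## 4 Conclusions & Outlook

For click rewards and every $n\ge4$, we have characterised when self-normalisation can be dominated, under both known and unknown designs. Whenever domination is possible, it is compatible with the asymptotic variance of the optimal additive control variate. We have also shown that graded rewards, extreme weights and dependence between ranking positions can each rule out domination altogether.

We have not determined whether four observations are necessary, or classified every finite set of reward levels. Practical constants for (4), and conditions under which SNIPM can be dominated in total, also remain open.

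## References

[1] L. D. Brown. A complete class theorem for statistical problems with finite sample spaces. *Annals of Statistics* 9, 1981.

[2] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21, 2018.

[3] M. Dudík, J. Langford and L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.

[4] J. K. Ghosh and B. K. Sinha. A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Annals of Statistics* 9, 1981.

[5] S. Gupta, O. Jeunen, H. Oosterhuis and M. de Rijke. Optimal baseline corrections for off-policy contextual bandits. *RecSys*, 2024. arXiv:2405.05736.

[6] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 1995.

[7] O. Jeunen and S. Gupta. Additive control variates dominate self-normalisation in off-policy evaluation. *SIGIR*, 2026. arXiv:2602.14914.

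[8] V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations, II and IV. *Annals of Mathematical Statistics* 36, 1965, and 37, 1966.

[9] N. Kallus and M. Uehara. Intrinsically efficient, stable, and bounded off-policy evaluation for reinforcement learning. *NeurIPS*, 2019.

[10] V. Karwa and E. M. Airoldi. On the admissibility of Horvitz-Thompson estimator for estimating causal effects under network interference. arXiv:2312.01234, 2023.

[11] S. Khan and J. Ugander. Adaptive normalization for IPW estimation. *Journal of Causal Inference* 11, 2023. arXiv:2106.07695.

[12] B. Ya. Levit. On asymptotic minimax estimates of the second order. *Theory of Probability and Its Applications* 25, 1980.

[13] B. London et al. Self-normalized off-policy estimators for ranking. *CONSEQUENCES Workshop at RecSys*, 2023.

[14] G. Meeden, M. Ghosh and S. Vardeman. Some admissible nonparametric and related finite population sampling estimators. *Annals of Statistics* 13, 1985.

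[15] R. M. Royall. On finite population sampling theory under certain linear regression models. *Biometrika* 57, 1970.

[16] A. Swaminathan and T. Joachims. The self-normalized estimator for counterfactual learning. *NeurIPS*, 2015.

[17] N. Vlassis, A. Chandrashekar, F. Amat Gil and N. Kallus. Control variates for slate off-policy evaluation. *NeurIPS*, 2021. arXiv:2106.07914.
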